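# Accelerated Convergence of a Restarted Two-Term Conjugate Gradient Method with Plain Backtracking on Functions with a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dai-Liao parameter is meant to adapt a conjugate gradient (CG) method to inexact line searches. We ask whether some choice of the CG coefficient preserves the accelerated rate when every step size comes from Armijo backtracking started at $\alpha=1$. We construct such a choice, using restarts and allowing the Dai-Liao parameter to be negative. Let the objective be $\mu$-strongly convex with an $L$-Lipschitz gradient, where $L\ge1$. Put $\kappa=L/\mu$, and let $g_{\rm in}$ be the initial gradient. Without knowing any constant of the objective, the method reaches the error $\varepsilon\|g_{\rm in}\|^2/\mu$ on quadratics in $O(\sqrt\kappa\log(2/\varepsilon))$ iterations, which is the optimal order at high accuracy. An $M$-Lipschitz Hessian adds only $O(\sqrt\kappa\,(M\|g_{\rm in}\|/\mu^2)^{1/4})$ iterations. The proof does not use conjugacy. It shows that the coefficient locks the line search onto one point of its discrete grid whenever the steps become short. A variant that knows $L$ and $M$ finds an $\varepsilon$-stationary point of a nonconvex function that is bounded below in $O(\varepsilon^{-7/4})$ iterations.

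## 1. Introduction and Background Results

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

for a smooth function that is bounded below. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. A two-term conjugate gradient (CG) method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{2}$$

The coefficient of Dai and Liao (DL) [1] is

$$\beta_k^{\rm DL}=Y(t):=\frac{g_k^{\rm T}y_{k-1}-t\,g_k^{\rm T}s_{k-1}}{d_{k-1}^{\rm T}y_{k-1}}. \tag{3}$$

An exact line search gives $g_k^{\rm T}s_{k-1}=0$, so $t$ matters only when the search is inexact. Throughout this paper, the step size is computed by the following standard procedure.

> **Algorithm 1: Plain backtracking.**
> **Require:** $x_k$, a descent direction $d_k$, and constants $\omega\in(0,1/2)$, $\varphi\in(0,1)$.
> Return the largest $\alpha_k\in\{1,\varphi,\varphi^2,\dots\}$ with $f(x_k+\alpha_kd_k)\le f(x_k)+\omega\alpha_kg_k^{\rm T}d_k$.

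The best choice of $t$ is one of the open questions collected by Andrei [2]. Hager and Zhang [3] use the first of the values

$$2\frac{\|y_{k-1}\|^2}{s_{k-1}^{\rm T}y_{k-1}},\qquad \frac{s_{k-1}^{\rm T}y_{k-1}}{\|s_{k-1}\|^2}+\frac{\|y_{k-1}\|}{\|s_{k-1}\|},\qquad \frac{\|y_{k-1}\|}{\|s_{k-1}\|}, \tag{4}$$

and the other two are due to Babaie-Kafaki and Ghanbari [4]. Dai and Kou [5] derived a further rule from the memoryless BFGS update.

Our starting point is the work of Ivanov, Stanimirović, Shaini, Ahmad, and Wang [6]. They fix Algorithm 1 and look for a variable parameter that makes the iteration faster. They propose values in $(0,1)$ for a modified form of (3) and state that $\liminf\|g_k\|=0$ for uniformly convex functions. Speed is assessed by experiments, and the reported iteration counts are large even on quadratics (see Section 4). This leads to the question studied here: *can any rule for the coefficient give (2) and Algorithm 1 the $\sqrt\kappa$ rate of the linear CG method, where $\kappa$ is the condition number?*

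The earlier results known to us do not answer it. Finite termination on quadratics is usually lost after a single wrong direction [7], and the steps of Algorithm 1 need not even become asymptotically exact. The bounds of Das Gupta et al. [8] for strongly convex functions assume exact searches and are no better than those of steepest descent. Karimi and Vavasis [9] obtain accelerated bounds by switching to steps of another accelerated method. The restarted CG method with Armijo steps of Chan-Renous-Legoubin and Royer [10] has the gradient descent order $\varepsilon^{-2}$ on nonconvex functions. Restarted heavy-ball methods [11, 12] reach the order $\varepsilon^{-7/4}$ under a Lipschitz Hessian, but they are nonmonotone and control their own step sizes.

We give a positive answer for every admissible pair $(\omega,\varphi)$. The method, called *step-locking CG* (SLCG), needs one gradient per iteration and a fixed number of vectors. It makes no function evaluations outside Algorithm 1. Suppose that the gradient is $L$-Lipschitz with $L\ge1$; this normalization reflects the trial step $\alpha=1$. We prove the following.

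1. SLCG satisfies $\liminf\|g_k\|=0$ without convexity (Theorem 6).
2. If $f$ is $\mu$-strongly convex and has an $M$-Lipschitz Hessian, then SLCG reaches the error $\varepsilon\|g_{\rm in}\|^2/\mu$ within
$$O\Big(\sqrt\kappa\,\Big[\log\frac2\varepsilon+\Big(\frac{M\|g_{\rm in}\|}{\mu^2}\Big)^{1/4}\Big]\Big),\qquad \kappa=\frac L\mu, \tag{5}$$
iterations, without knowing $L$, $\mu$, or $M$ (Theorem 7). For quadratics, $M=0$.
3. For nonconvex $f$ with an $M$-Lipschitz Hessian, a variant that knows $L$ and $M$ finds a gradient of norm at most $\varepsilon$ in $O(\varepsilon^{-7/4})$ iterations. It is attained at an iterate or at an average of iterates (Theorem 8).

The new coefficient equals $Y(t_k)$ for an explicit real $t_k$ whenever $g_k^{\rm T}s_{k-1}\ne0$. This value can be negative, and we make no claim about rules restricted to $t>0$.

Section 2 defines and analyzes SLCG. Section 3 treats the nonconvex variant, Section 4 relates the results to the experiments in [6], and Section 5 concludes.

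## 2. The Step-Locking Method and Its Convergence

Write $\beta_k=c_{k-1}/c_k$ with positive factors $c_k$, and put $p_k=c_kd_k$ and $a_k=\alpha_k/c_k$. Then (2) becomes

$$p_k=p_{k-1}-c_kg_k,\qquad x_{k+1}=x_k+a_kp_k,\qquad p_{-1}=0. \tag{6}$$

Choosing $\beta_k$ amounts to choosing the slope $u_k=-g_k^{\rm T}p_k$. A constant slope gives the method of Dai and Yuan, from whose convergence proof [13] we take this normalization.

The sum of the $a_k$ will measure the decrease of $f$, and the sum of the $c_k$ will measure closeness to stationarity. Since $a_kc_k=\alpha_k$, a lower bound on $\alpha_k$ makes the product of these sums grow quadratically in $k$. The task is therefore to keep the accepted steps from shrinking while $u_k$ stays in a fixed positive interval.

Fix the constants

$$\vartheta=2(1-\omega),\quad \theta_-=\vartheta\varphi^{3/4},\quad \theta_+=\vartheta\varphi^{1/4},\quad U=\frac2\varphi,\quad \eta=\frac{\varphi^3}{16}.$$

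Note that $1<\vartheta<2$ and $\varphi<\theta_-<\theta_+<2$. After step $k$, define

$$\begin{aligned} &w_k=p_k^{\rm T}y_k,\qquad \sigma_{k+1}=g_{k+1}^{\rm T}p_k=w_k-u_k,\qquad E_{k+1}=\frac{\|g_{k+1}\|^2w_k}{a_k},\\ &b_k=\frac{g_k^{\rm T}y_k}{a_k},\qquad m_{k+1}=\frac{g_{k+1}^{\rm T}y_k}{a_k}.\end{aligned} \tag{7}$$

Set $\sigma_0=E_0=m_0=0$, $u_0=v_0=1$, and $c_0=1/\|g_0\|^2$.

The *cells* $I_j=(\theta_-^2\varphi^{-j},\theta_+^2\varphi^{-j}]$, $j\in\mathbb Z$, partition $(0,\infty)$. If $k\ge1$ and $E_k\in I_j$, define

$$\hat\alpha_k=\varphi^j,\qquad \theta_k=\sqrt{\hat\alpha_kE_k}\in(\theta_-,\theta_+]. \tag{8}$$

The number $\hat\alpha_k$ is a prediction of the next step size. It is never passed to the line search. The new rule is

$$u_k=\min\Big\{U,\ \frac{\sqrt{\sigma_k^2+4\theta_k}-\sigma_k}{2}\Big\},\qquad v_k=u_k+\sigma_k,\qquad c_k=\frac{v_k}{\|g_k\|^2}. \tag{9}$$

The second entry of the minimum is the positive root of $u(u+\sigma_k)=\theta_k$. By (6), $g_k^{\rm T}p_k=\sigma_k-v_k=-u_k$, as intended. In the notation of (2) and (3),

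$$\beta_k^{\rm SL}=\frac{w_{k-1}}{v_k}\,\frac{\|g_k\|^2}{d_{k-1}^{\rm T}y_{k-1}},\qquad \beta_k^{\rm SL}=Y(t_k)\ \text{ with }\ t_k=\frac{m_k-E_k/v_k}{\sigma_k}\quad(\sigma_k\neq0). \tag{10}$$

Restarts are controlled by the computable *defect*

$$e_k=|\delta_k|+\operatorname{dist}(w_k,J_k),\qquad \delta_k=\frac{s_{k-1}^{\rm T}y_k-s_k^{\rm T}y_{k-1}}{a_{k-1}},\qquad \delta_0=0. \tag{11}$$

Here $J_k=[\varphi\vartheta u_k,\vartheta u_k]$ if $\alpha_k<1$, and $J_k=(-\infty,\vartheta u_k]$ if $\alpha_k=1$. Lemma 4 will show that the defect vanishes on quadratics. The index $k$ is reset to zero at each restart.

> **Algorithm 2: One cycle.**
> **Require:** A point $x_0$ with $g_0\ne0$ and a threshold $T>0$.
> 1. Set $k=0$.
> 2. Compute $c_k$ and $p_k$ as above. If $C_k:=c_0+\dots+c_k>T$, return $x_k$; the cycle is *complete*.
> 3. Apply Algorithm 1 to $d_k=p_k/c_k$ and compute $x_{k+1}$. If $g_{k+1}=0$, stop the whole method.
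> 4. If $w_k\le0$ or $e_0+\dots+e_k>\eta$, return $x_{k+1}$; the cycle is *interrupted*.
> 5. Increase $k$ by one and go to Step 2.

A step is *regular* if $w_k>0$ and $e_0+\dots+e_k\le\eta$. Every step of a cycle, except possibly the last, is regular. For a cycle with $N$ steps, put

$$S=\sum_{k<N}a_k,\qquad D=f(x_0)-f(x_N).$$

> **Algorithm 3: The SLCG method.**
> **Require:** An initial point $x_{\rm in}$ with gradient $g_{\rm in}\ne0$.
> 1. Set $x=x_{\rm in}$ and $T=1/\|g_{\rm in}\|^2$.
> 2. Run Algorithm 2 from $x$, and replace $x$ by its output.
> 3. If the cycle was complete, multiply $T$ by $q=1+D/(8US)$, or by $q=2$ if $N=0$.
> 4. Go to Step 2.

**Assumption 1.**

(1) The function $f$ is bounded below, and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, where $L\ge1$.

(2) The Hessian exists and is $M$-Lipschitz on $\mathbb R^n$.

Part (1) is always in force, and part (2) is used only where stated. From now on, the constants in $O(\cdot)$ depend only on $\omega$ and $\varphi$. For positive quantities, $X\gtrsim X'$ means $X'=O(X)$.

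**Lemma 2.** *Algorithm 2 is well defined, and*

$$U^{-2}\le u_k\le U,\qquad 0<v_k\le3U,\qquad g_k^{\rm T}d_k\le-\frac{\|g_k\|^2}{3U^3}.$$

*After a regular step $k-1$, we also have $w_{k-1}\le3U$, $|\sigma_k|\le2U$, and $v_k\ge\min\{w_{k-1},\varphi/U\}$. If in addition $\alpha_{k-1}<1$, then $u_kv_k=\theta_k$.*

*Proof.* The case $k=0$ is clear, so we proceed by induction. Regularity gives $0<w_{k-1}\le2u_{k-1}+\eta$. Hence $E_k>0$ and $-U<\sigma_k\le U+\eta$, which yields the upper bounds. Next,

$$U^{-2}(U^{-2}+\sigma_k)\le 2/U=\varphi<\theta_k,$$

so the root in (9) exceeds $U^{-2}$. If $u_k$ equals this root, then $v_k=\theta_k/u_k\ge\varphi/U$. Otherwise, $v_k=U-u_{k-1}+w_{k-1}\ge w_{k-1}$. The descent inequality follows from $g_k^{\rm T}d_k=-(u_k/v_k)\|g_k\|^2$.

If $\alpha_{k-1}<1$, then $w_{k-1}\ge\varphi u_{k-1}-\eta\ge\varphi u_{k-1}/2$. Therefore $U+\sigma_k\ge\varphi U/2=1$ and $U(U+\sigma_k)>2>\theta_k$. The root is then smaller than $U$, so $u_kv_k=\theta_k$. ∎

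The next identities take the place of conjugacy.

**Lemma 3.** *Every regular step satisfies*

$$w_k=\alpha_k\Big(\frac{E_k}{v_k}-m_k-b_k\Big)+\delta_k, \tag{12}$$

$$w_k+\alpha_k\Big(\frac{E_{k+1}}{w_k}-m_{k+1}\Big)=v_k+\alpha_k\Big(\frac{E_k}{v_k}-m_k\Big)+\delta_k. \tag{13}$$

*Proof.* By (6), $w_k=p_{k-1}^{\rm T}y_k-\alpha_kb_k$. This is (12) for $k=0$. For $k\ge1$, use

$$p_{k-1}^{\rm T}y_k-\delta_k=\frac{a_k}{a_{k-1}}(p_{k-1}-c_kg_k)^{\rm T}y_{k-1}=\alpha_k\Big(\frac{E_k}{v_k}-m_k\Big).$$

Dividing $\|g_{k+1}\|^2=\|g_k\|^2+(g_k+g_{k+1})^{\rm T}y_k$ by $a_k$ gives

$$\frac{E_{k+1}}{w_k}=\frac{v_k}{\alpha_k}+b_k+m_{k+1}.$$

Eliminating $b_k$ by means of (12) proves (13). ∎

**Lemma 4.** *In every cycle,*

$$\|p_k\|^2\le2UC_k,\qquad D\ge\omega U^{-2}S,\qquad a_k\gtrsim\frac1{LT}. \tag{14}$$

*If $f\in C^2$, let $\Omega$ be the maximum of $\|\nabla^2f(x)-\nabla^2f(x')\|$ over the closed ball with center $x_0$ and radius $\varphi^{-1}\sqrt{2UT}\,S$. Then*

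$$e_k=O(T\Omega a_k). \tag{15}$$

*Under Assumption 1(2), a cycle whose total defect exceeds $\eta$ satisfies*

$$M^{1/2}T^{3/4}D\gtrsim1. \tag{16}$$

*Proof.* The first bound follows by summing $\|p_{k-1}\|^2=\|p_k+c_kg_k\|^2\ge\|p_k\|^2-2c_ku_k$. The second holds because step $k$ decreases $f$ by at least $\omega a_ku_k$.

Every executed step has $C_k\le T$. If $\alpha_k=1$, then $a_k=1/c_k\ge1/T$. Otherwise the preceding trial step was rejected, and the Lipschitz property gives $a_k>\varphi\vartheta u_k/(L\|p_k\|^2)$. This proves (14).

Let $A_k=\int_0^1\nabla^2f(x_k+\tau s_k)\,d\tau$, so that $y_k=a_kA_kp_k$. The ball contains all segments $[x_k,x_k+s_k/\varphi]$. Thus

$$|\delta_k|=a_k|p_{k-1}^{\rm T}(A_k-A_{k-1})p_k|\le2UT\Omega a_k\qquad(k\ge1).$$

For $0<a\le a_k/\varphi$, Taylor's formula gives

$$f(x_k+ap_k)=f(x_k)-au_k+\tfrac12a^2\pi(a),\qquad |\pi(a)-w_k/a_k|\le2UT\Omega.$$

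The Armijo test at this point is equivalent to $a\pi(a)\le\vartheta u_k$. It holds for $a=a_k$, and it fails for $a=a_k/\varphi$ if $\alpha_k<1$. Hence $\operatorname{dist}(w_k,J_k)\le2UT\Omega a_k$, which proves (15).

Under Assumption 1(2), $\Omega=O(M\sqrt T S)$. The total defect is then $O(MT^{3/2}S^2)$, and (16) follows from (14). ∎

We now prove the central estimate. Its constant does not depend on the length of the cycle.

**Lemma 5.** *Suppose that every regular step of a cycle satisfies*

$$m_k^2\le LE_k+16U^2L^2,\qquad \alpha_k|b_k|\le\alpha_k|m_k|+3U\big(\sqrt{\alpha_kL}+\alpha_kL\big)+e_k. \tag{17}$$

*Then $\alpha_k\gtrsim1/L$ for every regular step, and*

$$N=O(\sqrt{LTD}). \tag{18}$$

*Condition (17) always holds when $f$ is convex.*

*Proof.* For convex $f$, we have $\|y_k\|^2\le Ls_k^{\rm T}y_k=La_kw_k$ [14, Theorem 2.1.5]. The Cauchy-Schwarz inequality gives $m_{k+1}^2\le LE_{k+1}$ and $(\alpha_kb_k)^2\le\alpha_kLv_kw_k$. Together with Lemma 2, these imply (17).

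Now assume (17), and let $0,\dots,\nu$ be the regular steps. All indices in Parts 1–4 lie in this range.

*Part 1: Reduction to a bound on $E_k$.* Put

$$R_k=\frac{E_k}{v_k}+L,\qquad z_k=\alpha_kR_k,\qquad \rho_k=\sqrt{L/R_k}\le1.$$

Since $v_k\le3U$, we have $E_k=O(R_k)$ and $m_k=O(\sqrt{LR_k})$. By (12) and (17),

$$|w_k-z_k|\le O\big(\rho_k(z_k+\sqrt{z_k})\big)+2e_k. \tag{19}$$

If $\alpha_k<1$, then $w_k\ge\varphi U^{-2}-\eta=3\eta$, so (19) forces $z_k\gtrsim1$. If $\alpha_k=1$, then $z_k\ge L\ge1$. In both cases, $1/\alpha_k=O(R_k)$.

If $\rho_k$ is below a sufficiently small constant, then (19) and $w_k\le3U$ give

$$z_k=O(1),\qquad w_k=z_k+O(\rho_k+e_k),\qquad \alpha_k\le\alpha_kL=z_k\rho_k^2<1. \tag{20}$$

In particular, $\alpha_k=1$ implies $R_k=O(L)$.

For $k<\nu$, write $X=E_{k+1}/w_k$. Identity (13) gives $X\le|m_{k+1}|+O(R_k)$. By (17),

$$|m_{k+1}|\le\sqrt{3ULX}+4UL\le X/2+O(L).$$

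Thus $X=O(R_k)$. Lemma 2 gives $w_k=O(v_{k+1})$, and hence $R_{k+1}=O(R_k)$.

Consequently, $R_k=O(L)$ if $\alpha_{k-1}=1$. If $\alpha_{k-1}<1$, then $v_k=\theta_k/u_k\ge\varphi/U$. In either case $R_k=O(E_k+L)$, and this also holds for $k=0$. There is therefore a constant $K=K(\omega,\varphi)\ge1$ such that

$$1/\alpha_k\le K(E_k+L),\qquad E_{k+1}\le K(E_k+L). \tag{21}$$

It remains to show that $E_k=O(L)$.

*Part 2: For large $E_k$, the line search returns the predicted step.* Let $\xi\in(0,1)$ be a small number, to be fixed in terms of $\omega$ and $\varphi$. The implied constants in Parts 2 and 3 are independent of $\xi$. Call an index $k<\nu$ *good* if $E_k\ge L/\xi^2$ and $e_k\le\xi$.

At a good index, $\rho_k=O(\xi)$. For small $\xi$, Part 1 shows that $\alpha_{k-1}<1$ and $\alpha_k<1$. Hence $u_kv_k=\theta_k$, and (20) gives

$$w_k=\frac{\alpha_kE_k}{v_k}+O(\xi)=\frac{\alpha_k}{\hat\alpha_k}\,\theta_ku_k+O(\xi).$$

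On the other hand, $w_k$ lies within distance $\xi$ of $[\varphi\vartheta u_k,\vartheta u_k]$. It follows from (8) that

$$\varphi^{3/4}-O(\xi)\le\frac{\alpha_k}{\hat\alpha_k}\le\varphi^{-3/4}+O(\xi).$$

This ratio is an integer power of $\varphi$, so it equals $1$ when $\xi$ is small.

Now $\alpha_k=O(1/E_k)$. By (17) and (21), both $\alpha_km_k$ and $\alpha_km_{k+1}$ are $O(\xi)$. Identity (13) then yields $\alpha_kE_{k+1}/w_k=v_k+O(\xi)$, and hence $\alpha_kE_{k+1}=\theta_k^2+O(\xi)$. In summary, every good index satisfies

$$\alpha_k=\hat\alpha_k,\quad u_kv_k=\theta_k,\quad w_k=\theta_ku_k+O(\xi),\quad \alpha_km_k=O(\xi),\quad \frac{E_{k+1}}{E_k}=1+O(\xi). \tag{22}$$

*Part 3: A run of good indices with small total defect cannot cross a cell upward.* We claim that, for sufficiently small $\xi$,

$$k_1,\dots,k_2-1\ \text{good and}\ \sum_{k=k_1}^{k_2-1}e_k\le\xi\quad\Longrightarrow\quad E_{k_2}\le\varphi^{-2}E_{k_1}. \tag{23}$$

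Suppose not. The cell $I_j$ immediately above the one containing $E_{k_1}$ then satisfies $E_{k_1}\le\inf I_j$ and $\sup I_j<E_{k_2}$. By (22), one step cannot jump over a cell. So there are indices $k_1<i_0\le i_1<k_2$ with

$$E_{i_0-1}\le\inf I_j,\qquad E_{i_0},\dots,E_{i_1}\in I_j,\qquad E_{i_1+1}>\sup I_j.$$

All steps $i_0,\dots,i_1$ have the same size $\alpha=\varphi^j$. Moreover, (22) gives

$$\theta_{i_0}=\theta_-+O(\xi),\qquad \theta_{i_1}=\theta_++O(\xi),\qquad \theta_{k+1}-\theta_k=O(\xi)\quad(i_0\le k<i_1).$$

In particular, $i_1-i_0\gtrsim1/\xi$. On this range of indices, define

$$\Lambda_k=v_k+\alpha\Big(\frac{E_k}{v_k}-m_k\Big)+\frac{u_k^3}{3}-u_k.$$

For $i_0\le k<i_1$, consider the convex function

$$\psi(u)=\sigma_{k+1}+\frac{u^3}{3}+\frac{\theta_{k+1}^2}{u+\sigma_{k+1}}-\alpha m_{k+1},\qquad u>\max\{0,-\sigma_{k+1}\}.$$

Its derivative vanishes when $u(u+\sigma_{k+1})=\theta_{k+1}$, so its minimum is $\psi(u_{k+1})=\Lambda_{k+1}$. The point $u_k$ is in its domain because $u_k+\sigma_{k+1}=w_k>0$. Identity (13) says exactly that $\psi(u_k)=\Lambda_k+\delta_k$. Therefore

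$$\Lambda_{k+1}\le\Lambda_k+e_k. \tag{24}$$

This inequality contains no further error term, so it can be summed over arbitrarily many steps. Also, by (22),

$$\Lambda_k=\theta_k\Big(u_k+\frac1{u_k}\Big)+\frac{u_k^3}{3}-u_k+O(\xi)\ge2\theta_k-\frac23-O(\xi). \tag{25}$$

Next we show that $u_k$ quickly approaches $1$. From $u_{k+1}-v_{k+1}=u_k-w_k$ and (22),

$$u_{k+1}-\frac{\theta_{k+1}}{u_{k+1}}=(1-\theta_k)u_k+O(\xi).$$

Subtracting $1-\theta_{k+1}=1-\theta_k+O(\xi)$ gives

$$(u_{k+1}-1)\Big(1+\frac{\theta_{k+1}}{u_{k+1}}\Big)=(1-\theta_k)(u_k-1)+O(\xi).$$

Thus $|u_{k+1}-1|\le\chi|u_k-1|+O(\xi)$, where $\chi=\max\{|1-\theta_-|,|1-\theta_+|\}<1$.

Take $i=i_0+\lceil\xi^{-1/2}\rceil$, which is at most $i_1$ for small $\xi$. Then $u_i=1+O(\sqrt\xi)$ and $\theta_i=\theta_-+O(\sqrt\xi)$. By (24) and (25),

$$2\theta_+-\frac23-O(\xi)\le\Lambda_{i_1}\le\Lambda_i+\xi=2\theta_--\frac23+O(\sqrt\xi).$$

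This is impossible for small $\xi$, since $\theta_+>\theta_-$. We have proved (23), and we now fix $\xi$.

*Part 4: The uniform bound.* Suppose that $E_k\ge L/\xi^2$. Let $k_1$ be the smallest index such that $E_i\ge L/\xi^2$ for all $k_1\le i\le k$. Since $E_0=0$, we have $k_1\ge1$, and (21) gives $E_{k_1}=O(L)$.

The total defect of the regular steps is at most $\eta$. We can therefore split the steps $k_1,\dots,k-1$ greedily into at most $1+\eta/\xi$ runs, possibly empty, that have total defect at most $\xi$ and are separated by single steps. By (23), each run multiplies $E$ by at most $\varphi^{-2}$. By (21), each separating step multiplies it by at most $2K$. Hence $E_k=O(L)$, and (21) gives $\alpha_k\gtrsim1/L$.

*Part 5: The length of the cycle.* If $N\ge2$, then at least $N/2$ steps are regular. Therefore

$$\sqrt{TS}\ge\sum_{k<N}\sqrt{c_ka_k}=\sum_{k<N}\sqrt{\alpha_k}\gtrsim\frac N{\sqrt L},$$

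and (18) follows from (14). If $N=1$, then (14) gives $LTD\gtrsim1$ directly. ∎

Call the cycles of Algorithm 3 that share one threshold a *stage*. Let $T_i$ be the threshold of stage $i=0,1,\dots$. By (14),

$$T_i\ge\frac{q_0^{\,i}}{\|g_{\rm in}\|^2},\qquad q_0=1+\frac{\omega}{8U^3}. \tag{26}$$

**Theorem 6.** *Under Assumption 1(1), SLCG either stops at a stationary point or generates an infinite sequence whose gradient norms have lower limit zero.*

*Proof.* Suppose that the method does not stop. By (14), a cycle in stage $i$ satisfies $D\gtrsim N/(LT_i)$. Every interrupted cycle contains a step and $f$ is bounded below, so every stage is finite. Thus $T_i\to\infty$.

Assume that all gradient norms are at least $\epsilon>0$. The complete cycle of stage $i$ satisfies $T_i<C_N\le3U(N+1)/\epsilon^2$. For all large $i$, it therefore has $N\gtrsim\epsilon^2T_i$ and $D\gtrsim\epsilon^2/L$. This contradicts the lower bound on $f$. ∎

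The main result is the following.

**Theorem 7.** *Let Assumption 1(1) hold, and let $f$ be $\mu$-strongly convex with minimizer $x_*$. Put $\kappa=L/\mu$. For $0<\varepsilon\le1$, let $N_\varepsilon$ be the total number of steps that SLCG takes to reach $f(x)-f(x_*)\le\varepsilon\|g_{\rm in}\|^2/\mu$.*

*(a) Without further assumptions, $N_\varepsilon=O(\kappa\log(2/\varepsilon))$.*

*(b) Under Assumption 1(2), $N_\varepsilon$ is bounded by (5). In particular, $N_\varepsilon=O(\sqrt\kappa\log(2/\varepsilon))$ for quadratic $f$.*

*(c) If $f\in C^2$, then $N_\varepsilon\le N_*+O(\sqrt\kappa\log(2/\varepsilon))$, where $N_*$ depends on $f$, $x_{\rm in}$, $\omega$, and $\varphi$, but not on $\varepsilon$.*

*Proof.* Write $\Delta_k=f(x_k)-f(x_*)$. We first show that, at the start of every cycle,

$$\mu T\Delta_0\le16U. \tag{27}$$

Strong convexity gives $\Delta_0\le\|g_0\|^2/(2\mu)$, so (27) holds initially. An interrupted cycle preserves (27), because $f$ decreases and $T$ is unchanged. A complete cycle with $N=0$ has $\|g_0\|^2<1/T$, so the left side of (27) is at most $1$ after $T$ is doubled.

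For a complete cycle with $N\ge1$, we use a weighted sum of gradients, in the spirit of Nemirovski and Yudin [15]. Convexity, monotonicity of the function values, and summation by parts in (6) give

$$C_N\Delta_N\le\sum_{k=0}^Nc_kg_k^{\rm T}(x_k-x_*)=-p_N^{\rm T}(x_N-x_*)+\sum_{k<N}a_k\|p_k\|^2.$$

Use (14), $\|x_N-x_*\|^2\le2\Delta_N/\mu$, and $C_N>T$ to obtain

$$\Delta_N\le2\sqrt{\frac{U\Delta_N}{\mu T}}+2US\le\frac{\Delta_N}{2}+\frac{2U}{\mu T}+2US.$$

Put $\Gamma=4US/D$. Since $D=\Delta_0-\Delta_N$, this becomes

$$(1+\Gamma)\Delta_N\le\frac{4U}{\mu T}+\Gamma\Delta_0.$$

Convexity gives $D\le\sum_{k<N}a_ku_k\le US$, so $q=1+1/(2\Gamma)\le2$. Hence

$$\mu qT\Delta_N\le\frac{8U+(\Gamma+\frac12)\,16U}{1+\Gamma}=16U,$$

and (27) is proved.

By (26) and (27), the required accuracy is reached after $O(\log(2/\varepsilon))$ stages. The total decrease during stage $i$ is at most $16U/(\mu T_i)$. Since $D\gtrsim N/(LT_i)$ in each cycle, the stage has $O(\kappa)$ steps. This proves (a).

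Let $j_i$ be the number of interrupted cycles in stage $i$. By (18) and the Cauchy-Schwarz inequality, the number of steps in this stage is

$$O\Big(\sqrt{LT_i}\,\sqrt{\frac{1+j_i}{\mu T_i}}\Big)=O\big(\sqrt\kappa\,(1+\sqrt{j_i})\big). \tag{28}$$

Strong convexity implies $w_k>0$, so only the defect can cause an interruption. Under Assumption 1(2), (16) and (26) give

$$j_i=O\Big(\frac{M^{1/2}T_i^{3/4}}{\mu T_i}\Big)=O\Big(\Big(\frac{M\|g_{\rm in}\|}{\mu^2}\Big)^{1/2}q_0^{-i/4}\Big).$$

Summing (28) over the stages proves (b).

For (c), every cycle in stage $i$ has $T_iS=O(1/\mu)$. The ball in Lemma 4 therefore lies within distance $O(1/(\mu\sqrt{T_i}))$ of $x_*$. By continuity of the Hessian, $\Omega\to0$ as $i\to\infty$. By (15), the total defect of a cycle is $O(\Omega/\mu)$. Hence $j_i=0$ for all large $i$, and (28) proves (c). ∎

Since $\|g_{\rm in}\|^2/\mu\le2\kappa(f(x_{\rm in})-f(x_*))$, SLCG reduces the error of a quadratic by a factor $\varepsilon$ in $O(\sqrt\kappa\log(4\kappa/\varepsilon))$ steps. For $\kappa\ge2$ and $\varepsilon\le1/\kappa$, this matches the lower bound for first-order methods in unrestricted dimension [15]. On a strongly convex quadratic every step is regular, so Lemma 5 also bounds the number of function evaluations per step by $O(1+\log L)$.

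## 3. A Variant for Nonconvex Functions and Its Convergence

Lemma 5 uses convexity only through (17). When $L$ is known, that condition can be checked, and a failure can be used to decrease $f$. Turning a violation of convexity into a negative curvature step is an idea of Carmon et al. [16]. Testing the gradient at an averaged point follows [11, 12].

Let $M>0$ and $\varepsilon>0$, and put $T=8U/\varepsilon^2$ and $r=\sqrt{\varepsilon/M}$.

> **Algorithm 4: The nonconvex variant.**
> Starting from $x_{\rm in}$, repeat Algorithm 2 with the fixed threshold $T$. Begin each cycle at the last iterate, and stop as soon as a computed gradient has norm at most $\varepsilon$. Make three changes.
> 1. Add $\alpha_k\max\{0,|b_k-m_k|-Lv_k\}$ to the defect $e_k$.
> 2. After a complete cycle, evaluate the gradient at $\bar x=C_N^{-1}\sum_{k=0}^Nc_kx_k$.
> 3. After each step, say step $N-1$, interrupt the cycle if the total defect exceeds $\eta$. Otherwise, end it with an *escape* in either of the following cases.
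>    - (i) If $w_{N-1}\le0$, put $d'=d_{N-1}$ and $x'=x_N$.
>    - (ii) If $w_{N-1}>0$ and $m_N^2>LE_N+16U^2L^2$, put $d'=-g_N+(Lc_{N-1}\|g_N\|^2/m_N)\,d_{N-1}$. Move from $x_N$ along $d'$ by Algorithm 1 to a point $x'$.
>
>    In both cases, let $g'=\nabla f(x')$ and $P=2r+(2+L/(Mr))\|g'\|$. If $g'^{\rm T}d'<0$, move from $x'$ along $d''=-g'+Pd'/\|d'\|$ by Algorithm 1.

Every step, including those of an escape, has the form (2) and takes its size from Algorithm 1. The symbols $N$, $S$, and $D$ refer to the part of a cycle before the escape.

**Theorem 8.** *Let both parts of Assumption 1 hold with $M>0$, and put $\Delta=f(x_{\rm in})-\inf f$. Algorithm 4 finds a point with gradient norm at most $\varepsilon$ after*

$$O\Big(1+\frac{\sqrt{L\Delta}}{\varepsilon}+\frac{\Delta L^{1/2}M^{1/4}}{\varepsilon^{7/4}}\Big)$$

*iterations and gradient evaluations.*

*Proof.* The proofs of Lemmas 2 and 3, of (14), and of Lemma 5 are unaffected by enlarging $e_k$. Changes 1 and 3 ensure (17), so (18) holds.

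The term added to $e_0$ is zero. For $k\ge1$,

$$b_k-m_k=g_k^{\rm T}(A_k-A_{k-1})p_k-c_kg_k^{\rm T}A_{k-1}g_k.$$

The last term has modulus at most $Lv_k$, and $\alpha_kg_k=a_k(p_{k-1}-p_k)$. So the added defect is at most $4UT\Omega a_k$, and (15) and (16) remain valid.

We claim that every cycle in which the method does not stop decreases $f$ by an amount $\gtrsim\varepsilon r$. For an interruption caused by the defect, this is (16). For the other cases, note that $\|p_k\|\le\sqrt{2UT}=4U/\varepsilon$ for $k<N$. The path $x_0,\dots,x_N$ thus has length at most $4US/\varepsilon$.

For a complete cycle, expand each $g_k$ about $\bar x$. The linear terms cancel in the weighted average, so

$$\|\nabla f(\bar x)\|\le\frac{\|p_N\|}{C_N}+\frac M2\Big(\frac{4US}{\varepsilon}\Big)^2\le\frac\varepsilon2+\frac{8U^2MS^2}{\varepsilon^2}.$$

If the left side exceeds $\varepsilon$, then $S\gtrsim\varepsilon r$, and (14) gives $D\gtrsim\varepsilon r$.

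For an escape, put $h=d'/\|d'\|$ and $\gamma=1/(4U^3)$. We first verify that

$$h^{\rm T}A_{N-1}h\le0,\qquad g_N^{\rm T}h\le-\gamma\varepsilon. \tag{29}$$

In case (i), this follows from $w_{N-1}\le0$ and $g_N^{\rm T}p_{N-1}\le-u_{N-1}$.

In case (ii), set $v=m_N/L$ and $c=v/\|g_N\|^2$. Then $cd'=p_{N-1}-cg_N$ and $|v|>4U\ge2|\sigma_N|$. Since $\|g_N\|>\varepsilon$, we obtain

$$\begin{aligned}&\|g_N\|^2c^2\,d'^{\rm T}A_{N-1}d'\le E_N-2vm_N+Lv^2=E_N-m_N^2/L<0,\\ &g_N^{\rm T}d'=-\Big(1-\frac{\sigma_N}{v}\Big)\|g_N\|^2\le-\frac{\|g_N\|^2}{2},\qquad \|d'\|\le\frac{2\|g_N\|^2}{\varepsilon}.\end{aligned}$$

These inequalities prove (29) and show that $d'$ is a descent direction.

Suppose that the cycle and its escape together decrease $f$ by at most $\zeta\varepsilon r$. Then $\|s_{N-1}\|=O(\zeta r)$ by (14), and $\|x'-x_N\|=O(\zeta r)$ by the Armijo inequality and (29). Hence $h^{\rm T}\nabla^2f(x)h\le O(\zeta Mr)$ on the segment $[x_N,x']$. Since $Mr^2=\varepsilon$, a sufficiently small constant $\zeta$ gives

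$$h^{\rm T}\nabla^2f(x')h\le Mr,\qquad g'^{\rm T}h\le-\gamma\varepsilon/2.$$

The step along $d''$ is therefore taken. Put $h'=d''/\|d''\|$. The definition of $P$ gives $r\le\|d''\|\le3P/2$ and $\|h'-h\|\le2\|g'\|/P\le2Mr/L$. It follows that

$$h'^{\rm T}\nabla^2f(x')h'\le5Mr,\qquad g'^{\rm T}h'\le-\gamma\varepsilon/3.$$

For $0<\ell\le r$, Taylor's formula now yields $f(x'+\ell h')\le f(x')+\ell g'^{\rm T}h'+3Mr\ell^2$. Every length $\ell\le\gamma r/18$ thus passes the Armijo test. The first trial length is at least $r$, so the accepted length is at least $\varphi\gamma r/18$. This step decreases $f$ by at least $\omega\varphi\gamma^2\varepsilon r/54$, a contradiction for small $\zeta$. The claim is proved.

There are consequently $O(1+\Delta/(\varepsilon r))$ cycles. Each has $N\ge1$ and uses at most $N+3=O(\sqrt{LD}/\varepsilon)$ new gradients. The decreases $D$ sum to at most $\Delta$. By the Cauchy-Schwarz inequality, the total is

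$$O\Big(\frac{\sqrt{L\Delta}}{\varepsilon}\sqrt{1+\frac{\Delta}{\varepsilon r}}\Big),$$

apart from the initial gradient. Substituting $r=\sqrt{\varepsilon/M}$ completes the proof. ∎

For small $\varepsilon$, the leading term matches Zhou's dimension-free lower bound for deterministic first-order methods [17].

## 4. Remarks on Published Numerical Experiments

We report no new experiments. Two features of Table 1 in [6] motivated this work, and neither is used in the proofs.

The first is the size of the counts. The test problem Quadratic QF1 has condition number $n$, and the ten dimensions used in [6] add up to 69,600. The best reported count is 309,509. Read as a total over these dimensions, this is about $4.4\kappa$ iterations per run.

The second is their dependence on $t$. If the steps are dominated by eigenvalues near the largest one, $\lambda_{\max}$, then the rule of [6] and the third and second rules in (4) correspond roughly to $t/\lambda_{\max}=0$, $1$, and $2$. Their counts on the Perturbed Quadratic problem are 305,622, 754,291, and 1,203,710. These nearly form an arithmetic progression, which suggests looking below $t=0$.

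The rule (10) does so in the regime where it locks the step. For the values $\omega=10^{-4}$ and $\varphi=0.8$ used in [6], we have $\varphi\vartheta>1$. On a convex quadratic, $\alpha_{k-1}<1$ then implies $\sigma_k>0$. Since $m_k\le\sqrt{LE_k}$, it follows that $t_k<0$ whenever also $E_k>Lv_k^2$.

## 5. Conclusion

With a suitable coefficient and restarts, a two-term CG method attains the $\sqrt\kappa$ rate on strongly convex quadratics under plain backtracking, given the normalization $L\ge1$. The same parameter-free method keeps this rate on strongly convex functions with Lipschitz gradient and Hessian, up to an additive term independent of the accuracy. The proof rests on the discreteness of the backtracking grid. Once the steps are short, an approximate prediction of the next step size is exact, and the potential in (24) limits further shrinking.

The constants have not been optimized and may be very large, so the theorems do not establish practical superiority. It remains open whether the same rate is possible with $t_k>0$ or without restarts, and whether the nonconvex variant can be made parameter-free.
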